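\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{eg}{Example}
\newtheorem{defn}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Nested Storage Schemes over Unidirectional Ring Networks with Constant Field Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear storage over a unidirectional ring when the stored file grows. A scheme is called nested if appending a data symbol only appends a row to its generator matrix, so that no old data has to be moved. We ask how large the field must be if such a scheme is to have optimal reconstructing bandwidth at every file size. For $n$ nodes holding one symbol each, this requires an $n\times n$ matrix in which, for every $M$, any $M$ cyclically adjacent columns of the first $M$ rows are linearly independent. Vandermonde matrices achieve this with $n$ or more field elements. We prove that $\F_8$ suffices for every $n$, as do all but finitely many finite fields. Over $\F_{16}$ and $\F_{256}$, the matrix can be computed in polynomial time. In contrast, $\F_2$ suffices only when $n$ is a power of two, and $\F_3$ fails for $n=5$. As a consequence, binary nested optimal schemes exist on rings of every size when each node holds at least three bits.
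\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{odes} for distributed storage are judged largely by the traffic needed to read the data and to repair a node \cite{Dimakis}, and this traffic depends on how the nodes are connected. Lu, Guang and Fu \cite{LGF} determined the minimum reconstructing bandwidth on a unidirectional ring. They called a scheme attaining it for all users an optimal reconstructing distributed storage scheme (ORDSS). They observed that an ORDSS for a file of size $M$ does not need an MDS code. It is enough that the generator matrix be \emph{weakly MDS}, meaning that any $M$ cyclically adjacent columns are independent. Their ED-matrices, built by Euclidean division, have this property over $\F_2$ for all parameters. The same recursion was used earlier by Hollmann and Tolhuizen \cite{HT} to correct wrap-around bursts of erasures.

One feature of Reed--Solomon codes is lost in this passage to a small field. The Vandermonde matrix for file size $M+1$ is the one for size $M$ with an extra row. Such nesting is the usual way to let a stored file grow without re-encoding it (see, e.g., \cite{MK}). The ED-matrices for $M$ and $M+1$, however, come from different runs of the Euclidean algorithm. This leads to our question: \emph{can one matrix over a field of constant size be weakly MDS for all file sizes at once?}

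We know of no earlier treatment of this question, and the nearest constructions do not answer it. Hollmann and Tolhuizen \cite{HT} gave weakly MDS matrices that are nested in the number of \emph{columns}, with $M$ fixed. The Pascal matrix, which also underlies universally decodable matrices \cite{GV}, works over every field for all $M$ if the adjacent columns are not allowed to wrap around \cite[Lemma 4.6]{HT}. Cyclic codes are weakly MDS, but a chain of cyclic or constacyclic codes of length $n$ containing every dimension requires some $x^n-\lambda$, $\lambda\neq0$, to split over $\F_q$. For prime $n$ this forces $q\geq n$, as does the Vandermonde construction.

In this paper, we reduce the field size from $n$ to $8$, and show that neither $2$ nor $3$ is enough for all $n$. We split the ring into its odd and even nodes and join solutions for the two smaller rings by a variant of Plotkin's construction \cite{Plotkin} containing an unknown matrix. All the determinants to be controlled are then either automatically nonzero or \emph{linear} in the unknowns. The main step shows that these linear forms, whose number is quadratic in $n$, fall into just four independent families. This turns our question into a nowhere-zero problem of the kind studied by Alon and Tarsi \cite{AT}, Nagy, Pach and Tomon \cite{NPT}, and Jafari \cite{Jafari}. Three of the four families are triangular with respect to one order of the unknowns, which is what allows us to reach $\F_8$.

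Section \ref{sec-example} explains the problem on a ring of five nodes. Section \ref{sec-model} gives the model, proves the lower bounds on the field size and states the main theorem. Section \ref{sec-cons} contains the construction and the proof of that theorem. Section \ref{sec-conc} lists the cases that remain open.

\section{A Motivating Example}\label{sec-example}

Consider five nodes $N_1,\ldots,N_5$, each holding one symbol. For files of size $2$ and $3$, the ED-matrices of \cite{LGF} store
\begin{gather*}
[\,x_1,\ x_2,\ x_1,\ x_2,\ x_1+x_2\,],\\
[\,x_1,\ x_2,\ x_3,\ x_1+x_3,\ x_2+x_3\,],
\end{gather*}
respectively. Both schemes are optimal. But when $x_3$ is appended, $N_4$ and $N_5$ cannot compute their new contents from their old contents and $x_3$. They have to fetch old data from other nodes.

Now let $\F_4=\{0,1,\omega,\omega^2\}$ and
\begin{equation}\label{eq-five}
G=\left[\begin{array}{ccccc}
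1&1&1&1&\omega\\
1&0&1&0&1\\
\omega&0&0&1&0\\
0&0&1&0&\omega\\
0&0&0&0&1
\end{array}\right].
\end{equation}
We encode a file of size $M$ with the first $M$ rows. For $M=2$ the nodes hold
\[
[\,x_1+x_2,\ x_1,\ x_1+x_2,\ x_1,\ \omega x_1+x_2\,].
\]
When $x_3$ arrives, $N_1$ adds $\omega x_3$ to its content, $N_4$ adds $x_3$, and nothing else changes. Example \ref{eg-five} below verifies that at every size $M$, any $M$ adjacent nodes determine the file. So the scheme stays optimal as the file grows.

We will see that no matrix over $\F_2$ or $\F_3$ does the same for five nodes. Nesting therefore has a cost in field size, and we want to know whether this cost grows with the ring.

\section{Basic Model and Some Bounds}\label{sec-model}

This section defines nested schemes and describes the fields over which they exist.

\subsection{Basic Model}

We use the model of \cite{LGF}. There are $n$ nodes on a directed ring, each storing $\alpha$ symbols of $\F_q$. A file $X\in\F_q^M$ is stored as $XG$, where the $M\times n\alpha$ generator matrix $G$ has one block of $\alpha$ columns for each node. A user is attached to a single node. Its reconstructing bandwidth is the number of symbols sent, summed over all links, to deliver $X$ to it.

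Put $k=\lceil M/\alpha\rceil$. By \cite[Theorem 1 and Lemma 3]{LGF}, this bandwidth is at least $kM-k(k-1)\alpha/2$. Moreover, $G$ generates an ORDSS, that is, all users attain the bound, if and only if

(i) the columns of any $k-1$ adjacent nodes are linearly independent, and

(ii) the columns of any $k$ adjacent nodes have rank $M$.

\noindent
When $M\leq(n-1)\alpha$, a failed node of an ORDSS can also be repaired with bandwidth $M$, the minimum for such schemes \cite[Theorems 4 and 5]{LGF}.

\begin{defn}
An $n\alpha\times n\alpha$ matrix is a \emph{nested ORDSS} with parameters $(n,\alpha)$ if, for every $1\leq M\leq n\alpha$, its first $M$ rows generate an ORDSS. An $n\times n$ matrix is \emph{nested weakly MDS} if, for every $1\leq M\leq n$, any $M$ cyclically adjacent columns of its first $M$ rows are linearly independent.
\end{defn}

The two notions coincide for $\alpha=1$. In a nested ORDSS, the symbol $x_{M+1}$ is appended by adding $x_{M+1}$ times row $M+1$ to the stored vector.

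It is convenient to work with row spaces. Number the positions on the ring $1,\ldots,n$. An \emph{arc} is a set of cyclically consecutive positions, possibly empty or the whole ring. A set $W$ is an \emph{information set} of a linear code $C$ if restriction to $W$ is a bijection $C\to\F_q^W$.

\begin{defn}
A \emph{good chain} of length $n$ is a sequence of linear codes $0=C_0\subset C_1\subset\cdots\subset C_n=\F_q^n$ such that, for every $M$, each arc of size $M$ is an information set of $C_M$.
\end{defn}

A matrix is nested weakly MDS exactly when the spans $C_M$ of its first $M$ rows form a good chain. Every good chain arises in this way, by choosing row $M$ in $C_M\setminus C_{M-1}$. In the language of \cite{HT}, a good chain is a nested family of codes, one of each dimension, in which $C_M$ corrects every wrap-around burst of $n-M$ erasures.

\subsection{Bounds on the Field Size}

We begin with the two smallest fields. Part (a) below is a cyclic counterpart of the rigidity of the binary Pascal matrix known for digital nets \cite{HS}.

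\begin{thm}\label{thm-lower}
(a) Let $1\leq r\leq n$, and let $2^e$ be the largest power of two dividing $n$. There is a binary $r\times n$ matrix whose first $M$ rows are weakly MDS for all $M\leq r$ if and only if $r\leq 2^e$. In particular, a binary $n\times n$ nested weakly MDS matrix exists if and only if $n$ is a power of two.

(b) There is no $5\times5$ nested weakly MDS matrix over $\F_3$.
\end{thm}

\begin{IEEEproof}
(a) Define $D$ on $\F_2^n$ by $(Dc)_i=c_i+c_{i+1}$, with indices modulo $n$, and let $K_M=\ker D^M$. Identifying $\F_2^n$ with $\F_2[x]/(x^n+1)$ gives
\[
\dim K_M=\deg\gcd\big((x+1)^M,x^n+1\big)=\min(M,2^e).
\]
A word of $K_M$ satisfies a monic recurrence of order $M$, so it is determined by any $M$ consecutive entries. Hence, for $r\leq2^e$, the codes $K_1\subset\cdots\subset K_r$ give the required matrix.

Conversely, let $C_M$ be the span of the first $M$ rows of such a matrix. We show by induction that $C_M=K_M$ for $M\leq r$, the case $M=0$ being trivial. Suppose that $C_M=K_M$ with $M<r$, and let $g$ be row $M+1$. For each $i$, the map $c\mapsto(D^Mc)_i$ is a nonzero linear function of $c_i,\ldots,c_{i+M}$. These positions form an information set of $C_{M+1}$, so the map is not zero on $C_{M+1}$. It is zero on $C_M$, and therefore $(D^Mg)_i=1$. Thus $D^Mg$ is the all-one word and $D^{M+1}g=0$. This gives $C_{M+1}\subseteq K_{M+1}$, and equality follows from $\dim K_{M+1}\leq M+1$. Finally, $r=\dim K_r\leq2^e$.

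(b) Suppose that such a matrix exists. We may rotate the columns, scale rows and columns by nonzero elements, and add multiples of earlier rows to later ones. The first row has no zero entry, so we take it to be $(1,1,1,1,1)$. The second row is then a proper $3$-coloring of the $5$-cycle. One color occurs once and the other two alternate. Every permutation of $\F_3$ is affine, so we may take the second row to be $(0,1,0,1,2)$.

Reduce the third row $f$ so that $f_3=f_4=0$. Up to sign, the five $3\times3$ minors on arcs are
\[
f_1,\quad f_2,\quad f_5,\quad f_1+f_5,\quad f_1+f_2+f_5 .
\]
All are nonzero, so $f=(1,2,0,0,1)$ after scaling.

Let $z\neq0$ be orthogonal to the first four rows. Any four positions form an arc, so $z$ has no zero entry, and we may assume $z_5=1$. The second and third rows give
\[
z_2+z_4+2=0,\qquad z_1+2z_2+1=0 .
\]
Three nonzero elements of $\F_3$ with sum zero are equal. Hence $z_2=z_4=2$ and $z_1=1$. The first row now gives $z_3=0$, a contradiction.
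\end{IEEEproof}

Our main theorem shows that the field nevertheless does not have to grow with $n$.

\begin{thm}\label{thm-main}
Let $q=p^s$ with $p$ prime.

(a) If $s\geq2$ and $q\notin\{4,9\}$, then an $n\times n$ nested weakly MDS matrix over $\F_q$ exists for every $n$. In particular, this holds for $\F_8$.

(b) The same is true if $q$ is a prime larger than an absolute constant $p_0$.

(c) For fixed $q$ with $s\geq4$, such a matrix can be computed deterministically in time polynomial in $n$.
\end{thm}

The proof is given in Section \ref{sec-cons}. When nodes hold several symbols, the theorem applies to small fields as well.

\begin{cor}\label{cor-ORDSS}
Let $q$ be a prime power. If $\alpha\geq3$, or if $\alpha=2$ and $q\geq4$, then a nested ORDSS with parameters $(n,\alpha)$ exists over $\F_q$ for every $n$.
\end{cor}

\begin{IEEEproof}
The number $q^\alpha$ is not prime and is neither $4$ nor $9$. Take an $n\times n$ nested weakly MDS matrix over $\F_{q^\alpha}$. Replace each entry by the $\alpha\times\alpha$ matrix of multiplication by that entry in a fixed $\F_q$-basis. This replacement is a ring homomorphism. So, for each $k$, the first $k\alpha$ rows and the columns of any $k$ adjacent nodes form an invertible matrix.

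Let $(k-1)\alpha<M\leq k\alpha$. The columns of $k-1$ adjacent nodes are already independent on the first $(k-1)\alpha$ rows, which gives (i). On $k$ adjacent nodes, the first $M$ rows are rows of an invertible matrix, which gives (ii).
\end{IEEEproof}

\section{Construction of Nested ORDSSes}\label{sec-cons}

By the preceding section, it remains to construct good chains. We obtain one of length $n\geq2$ from good chains of lengths $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$.

Let $A$ be the set of odd positions and $B$ the set of even positions in $\{1,\ldots,n\}$. Each is a ring in the inherited cyclic order, and an arc of the whole ring meets each of them in an arc. Fix any good chains $(\cA_r)$ in $\F_q^A$ and $(\cB_t)$ in $\F_q^B$. We write a word of length $n$ as $(c_A\,|\,c_B)$, and all vectors are row vectors.

\begin{defn}
Let $Y=(Y_{ji})_{j\in B,\,i\in A}$ be a matrix over $\F_q$. For $0\leq M\leq n-1$, put $r=\lfloor M/2\rfloor$, $t=\lceil M/2\rceil$ and
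\[
C_M(Y)=\{(u+vY\,|\,v):\ u\in\cA_r,\ v\in\cB_t\}.
\]
Put $C_n(Y)=\F_q^n$.
\end{defn}

Here $r\leq t\leq|B|\leq|A|$. For every $Y$, these codes are nested and $\dim C_M(Y)=M$. For even $n$ and $Y$ the identity matrix, this is Plotkin's construction \cite{Plotkin}. The difficulty lies in odd $n$, where the two rings have different lengths.

Let $W$ be an arc of size $M$, with $1\leq M\leq n-1$. We traverse it in the direction $1\to2\to\cdots\to n\to1$. Odd and even positions alternate along $W$, except at the step from $n$ to $1$ when $n$ is odd. Hence
\[
|W\cap A|-|W\cap B|\in\{-1,0,1,2\},
\]
and this difference is at most $0$ if both ends of $W$ are even. We call $W$ \emph{critical} if the difference is positive. With $r$ and $t$ as in the definition,
\[
(|W\cap A|,|W\cap B|)=
\begin{cases}
(r+1,t-1)&\text{if $W$ is critical},\\
(r,t)&\text{otherwise.}
\end{cases}
\]

To a critical arc $W$ we attach two vectors. Since $|W\cap A|>\dim\cA_r$, there is a nonzero $h_W\in\F_q^A$ that is supported in $W\cap A$ and orthogonal to $\cA_r$. The arc $W\cap B$ has size $t-1$ and lies in an information set of $\cB_t$. So the words of $\cB_t$ vanishing on it form a one-dimensional space, and we let $v_W$ span this space. There is an even position outside $W$, because $t-1<|B|$. The two vectors have the following properties.

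(P1) \emph{$h_W$ is nonzero at the last odd position of $W$.} Otherwise $h_W$ would be supported on an arc of $A$ of size $r$. That arc is an information set of $\cA_r$, so orthogonality would force $h_W=0$.

(P2) \emph{$v_W$ is nonzero at the nearest even position $j$ that precedes $W$.} Indeed, $(W\cap B)\cup\{j\}$ is an arc of $B$ of size $t$, and no nonzero word of $\cB_t$ vanishes on it.

Define the following linear form in the entries of $Y$:
\[
L_W(Y)=v_W\,Y\,h_W^{T}=\sum_{j\in B,\ i\in A}v_W(j)\,h_W(i)\,Y_{ji}.
\]

The proof of Theorem \ref{thm-main} rests on three lemmas. The first shows that these forms are the only obstacle.

\begin{lemma}\label{lem-reduce}
If $L_W(Y)\neq0$ for every critical arc $W$, then the codes $C_M(Y)$ form a good chain.
\end{lemma}

\begin{IEEEproof}
Let $(u+vY\,|\,v)\in C_M(Y)$ vanish on an arc $W$ of size $M$, where $1\leq M\leq n-1$. We have to show that $u=0$ and $v=0$.

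If $W$ is not critical, then $v\in\cB_t$ vanishes on an arc of size $t$, so $v=0$. If $W$ is critical, then $v=\lambda v_W$ for some $\lambda\in\F_q$. The word $u+vY$ vanishes on the support of $h_W$, and $uh_W^T=0$. Therefore
\[
0=(u+vY)h_W^T=\lambda L_W(Y),
\]
and again $v=0$. In both cases, $u\in\cA_r$ now vanishes on an arc of $A$ of size at least $r$, so $u=0$.
\end{IEEEproof}

An arc of size between $1$ and $n-1$ is either \emph{inner}, of the form $[x,y]$ with $1\leq x\leq y\leq n$, or \emph{wrapping}, of the form $[x,n]\cup[1,y]$ with $y\geq1$ and $y+2\leq x\leq n$. Given a total order on the variables, the \emph{leading variable} of a nonzero linear form is the largest variable that occurs in it. The next lemma is the main step.

\begin{lemma}\label{lem-structure}
(a) The forms $L_W$ of the inner critical arcs are linearly independent.

(b) The variables $Y_{ji}$ can be ordered so that each is the leading variable of $L_W$ for at most three wrapping critical arcs $W$.

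Consequently, the forms of all critical arcs can be partitioned into four linearly independent families.
\end{lemma}

\begin{IEEEproof}
(a) An inner critical arc $W=[x,y]$ has both ends odd. Its size is $2r+1$ for some $r\geq0$, so $t=r+1$. The nonzero word $v_W$ vanishes on an arc of $B$ of size $r$, whence
\[
v_W\in\cB_{r+1}\setminus\cB_r .
\]
The coefficient matrix of $L_W$ is $v_W^Th_W$. Suppose that $\sum_W\lambda_Wv_W^Th_W=0$ is a nontrivial relation among inner critical arcs, and let $2r+1$ be the largest size of an arc with $\lambda_W\neq0$. Choose $\varphi\in\F_q^B$ orthogonal to $\cB_r$ but not to $\cB_{r+1}$, and multiply the relation by $\varphi$ on the left. Shorter arcs have $v_W\in\cB_r$ and disappear. We are left with
\[
\sum_{|W|=2r+1}\lambda_W\,(\varphi v_W^T)\,h_W=0,
\]
where every $\varphi v_W^T$ is nonzero. By (P1), the largest position in the support of $h_W$ is the right end of $W$. Distinct inner arcs of equal size have distinct right ends, so these vectors $h_W$ are independent. This contradicts the choice of $r$.

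(b) Put $Y_{ji}\prec Y_{j'i'}$ if $j<j'$, or if $j=j'$ and $i$ comes before $i'$ in the list
\begin{equation}\label{eq-list}
j+1,\ \ldots,\ n,\ 1,\ \ldots,\ j-1 .
\end{equation}
Let $W=[x,n]\cup[1,y]$ be critical. Let $j$ be the largest even number smaller than $x$, and let $i$ be the largest odd number not exceeding $y$.

The support of $v_W$ lies strictly between $y$ and $x$. By (P2), its largest element is $j$. In particular $y<j<x$, so the positions of $W$ occur in \eqref{eq-list} in their order along $W$. By (P1), the last element of the support of $h_W$ in this list is $i$. Hence the leading variable of $L_W$ is $Y_{ji}$.

Conversely, given $j$ and $i$, we must have
\[
x\in\{j+1,j+2\},\qquad y\in\{i,i+1\}.
\]
The choice $x=j+2$, $y=i+1$ makes both ends even, so it does not give a critical arc. At most three choices remain.

For the last assertion, divide the wrapping critical arcs into three classes so that the leading variables within each class are distinct. Forms with distinct leading variables are independent. The inner critical arcs give the fourth family.
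\end{IEEEproof}

The third lemma finds a point at which none of the forms vanishes. It follows the polynomial method of Alon and Tarsi \cite{AT}, who treated two independent families. Frobenius powers are used for several families in \cite{Jafari}. We need the Combinatorial Nullstellensatz \cite[Theorem 1.2]{Alon}: if a polynomial $P$ over a field has a nonzero coefficient at $\prod_iZ_i^{e_i}$, where $\sum_ie_i=\deg P$, and if $S_i$ are subsets of the field with $|S_i|>e_i$, then $P$ is nonzero at some point of $\prod_iS_i$.

\begin{lemma}\label{lem-point}
Let $d<q$ be a power of the characteristic of $\F_q$. Let $\mathcal L$ and $\mathcal L'$ be families of nonzero linear forms over $\F_q$ in ordered variables $Y_1,\ldots,Y_m$. Suppose that $\mathcal L$ is linearly independent, and that each variable is the leading variable of at most $d-1$ members of $\mathcal L'$. Then there is a point of $\F_q^m$ at which no member of either family vanishes.
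\end{lemma}

\begin{IEEEproof}
Let $P$ be the product of the members of $\mathcal L'$. Its lexicographically leading monomial is the product of their leading variables, and all exponents in this monomial are at most $d-1$. So $P$ does not belong to the ideal $I=(Y_1^d,\ldots,Y_m^d)$.

Extend $\mathcal L$ to a basis $Z_1,\ldots,Z_m$ of the space of linear forms. Raising to the power $d$ is additive, so each $Z_i^d$ belongs to $I$. Hence $P\notin(Z_1^d,\ldots,Z_m^d)$. Written in the variables $Z_i$, the polynomial $P$ therefore contains a monomial whose exponents are all at most $d-1<q-1$. This monomial has degree $\deg P$, because $P$ is homogeneous. The Combinatorial Nullstellensatz with $S_i=\F_q\setminus\{0\}$ gives a point at which $P$ and all the $Z_i$ are nonzero.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm-main}]
We use induction on $n$, starting from the $1\times1$ matrix $[1]$. For $n\geq2$, take good chains on $A$ and $B$. By Lemma \ref{lem-reduce}, it suffices to find $Y$ at which no form $L_W$ vanishes.

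(a) The assumptions on $q$ imply that $d=q/p\geq4$. By Lemma \ref{lem-structure}, we can apply Lemma \ref{lem-point} with the inner forms as $\mathcal L$ and the wrapping forms as $\mathcal L'$.

(b) Nagy, Pach and Tomon \cite[Theorem 1.3]{NPT} proved that for each $k\geq2$ there is $p_0(k)$ with the following property. For every prime $p>p_0(k)$, every $m$, and any $k$ invertible $m\times m$ matrices over $\F_p$, there is a vector whose $k$ images have no zero coordinate. Extend each of the four families in Lemma \ref{lem-structure} to a basis, and apply this result with $k=4$.

(c) For $s\geq4$, the existence of $Y$ also follows from Lemma \ref{lem-structure} and \cite{Jafari}. The following argument gives an algorithm. We use Rado's theorem \cite{Rado}: a finite family of finite subsets of a vector space has linearly independent representatives if, for every $k$, any $k$ of the subsets together span a space of dimension at least $k$. Such representatives can be found in polynomial time by matroid intersection \cite{Edmonds}.

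Let $\theta_1,\ldots,\theta_s$ be a basis of $\F_q$ over $\F_p$, and let $\Tr:\F_q\to\F_p$ be the trace. To each critical arc attach the set
\[
S_W=\{\Tr(\theta_1L_W),\ldots,\Tr(\theta_sL_W)\}
\]
of $\F_p$-linear functions of $Y$. By Lemma \ref{lem-structure}, the forms of any $k$ critical arcs span a space $V$ of dimension at least $k/4$ over $\F_q$. The corresponding sets $S_W$ span $\{\Tr\circ L:L\in V\}$ over $\F_p$. The map $L\mapsto\Tr\circ L$ is injective, since a nonzero form takes every value in $\F_q$. So this span has $\F_p$-dimension at least $sk/4\geq k$.

We can therefore compute linearly independent representatives $\ell_W\in S_W$ and solve the linear system $\ell_W(Y)=1$, with one equation for each critical arc. Every solution has $L_W(Y)\neq0$ for all $W$. There are $O(n^2)$ arcs and variables, and $h_W$ and $v_W$ are found by Gaussian elimination. The recursion performs $n-1$ such steps in total, so the running time is polynomial in $n$.
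\end{IEEEproof}

\begin{eg}\label{eg-five}
Lemma \ref{lem-reduce} holds over any field, and we use it to verify \eqref{eq-five}. Let $n=5$ and $q=4$, so that $A=\{1,3,5\}$ and $B=\{2,4\}$. Take the good chain on $A$ generated successively by $(1,1,1)$, $(0,1,\omega)$, $(0,0,1)$, and the one on $B$ generated by $(1,1)$, $(0,1)$. Let
\[
Y=\left[\begin{array}{ccc}\omega^2&1&\omega\\ \omega&0&0\end{array}\right].
\]
There are five inner and five wrapping critical arcs:
\[
\begin{array}{c|c|c|c}
W&v_W&h_W&L_W(Y)\\\hline
1&(1,1)&(1,0,0)&1\\
3&(1,1)&(0,1,0)&1\\
5&(1,1)&(0,0,1)&\omega\\
1,2,3&(0,1)&(1,1,0)&\omega\\
3,4,5&(1,0)&(0,1,1)&\omega^2\\\hline
5,1&(1,1)&(1,0,1)&\omega^2\\
4,5,1&(1,0)&(1,0,1)&1\\
5,1,2&(0,1)&(1,0,1)&\omega\\
3,4,5,1&(1,0)&(\omega^2,\omega,1)&\omega\\
5,1,2,3&(0,1)&(\omega^2,\omega,1)&1
\end{array}
\]
No value is zero, so the codes $C_M(Y)$ form a good chain. They are the spans of the first $M$ rows of \eqref{eq-five}. The expansion used in the proof of Corollary \ref{cor-ORDSS} turns this matrix into a binary scheme with $n=5$ and $\alpha=2$ that is optimal for all file sizes $1\leq M\leq10$.
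\end{eg}

Finally, we compare this construction with the two in \cite{LGF}. The ED construction is binary, sparse and explicit, but by Theorem \ref{thm-lower} no binary family of weakly MDS matrices is nested through all file sizes unless the length is a power of two. The MDS construction can be nested by using a Vandermonde matrix. Expanded over $\F_2$, it gives nested ORDSSes for $n\leq2^\alpha$, so nodes holding one byte each are limited to rings of size $256$. The present construction has no limit on $n$ once $\alpha\geq3$, and runs in polynomial time for each fixed $\alpha\geq4$. We make no claim that its matrices are sparse.

\section{Conclusion}\label{sec-conc}

A single generator matrix can keep ring storage optimal at every file size over a field that does not depend on the number of nodes. With one symbol per node, the smallest field that works for all rings has $4$, $5$, $7$ or $8$ elements. We have not determined which. The fields left undecided are $\F_4$, $\F_9$ and the prime fields $\F_p$ with $5\leq p\leq p_0$. A positive answer for $\F_4$ would also settle the last binary case, $\alpha=2$. Our proof for $\F_8$ shows existence only, and an efficient construction over that field remains to be found.

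\end{document}
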